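\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\mis}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\sc Safe Learning-based Observers without Excitation: Exact Conditions for Classes of Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\sf A learning-based observer is called safe when its error is input-to-state stable with respect to the error in the learned coefficients. This does not give convergence if the data fail to identify the coefficients. We consider discrete-time systems with a known linear part and a Lipschitz nonlinearity expanded in bounded basis functions, and determine which guarantees can hold uniformly over all bases and input matrices. We obtain: (i) the exact threshold on the Lipschitz constant below which a globally and exponentially safe observer exists; (ii) a necessary and sufficient condition for the coefficient error to cost only a finite sum of squared state errors, without excitation and with gains independent of the number of basis functions; and (iii) under the same conditions, the minimax order of the cumulative error for a completely unknown Lipschitz nonlinearity whose argument has dimension other than two. When no component of the nonlinearity is known, the condition in (ii) adds to (i) only that its channel be left invertible with no invariant zero on the unit circle. Nonminimum-phase channels and measurement noise are allowed.}
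\end{abstract}

\section{Introduction}
An observer that learns its model online faces a circular problem. The state estimate depends on the model, while the data for fitting the model depend on the state estimate. A useful design has to keep the error bounded while this loop runs, and should eventually remove the error caused by the wrong initial model.

In~\cite{CB}, Chakrabarty and Benosman meet the first requirement. Their main theorem~\cite[Theorem~1]{CB} states that a constant-gain observer is locally input-to-state stable (L-ISS) with respect to the coefficient error and the approximation error, provided that a Lyapunov equation and a small-gain inequality hold. The hypothesis is only sufficient, as are the sharper constant-gain tests for Lipschitz systems in~\cite{AK,ZB}. The conclusion contains the coefficient error, and the learning stage assumes that the true coefficients are the unique maximizer of a reward.

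In~\cite{CR,Bes}, continuous-time adaptive observers achieve state convergence without excitation. They use a passivity-type matching condition, which for a constant channel means relative degree one and minimum phase. In~\cite{TD}, exact matching is dropped, but finite excitation is required.

In~\cite{MKZ,SM}, moving horizon estimators are shown to have bounded error under parametric uncertainty without persistent excitation. These results cover more general dynamics than ours. When the data are uninformative, however, their bounds keep a non-decaying term due to the prior parameter error.

In~\cite{BM}, Bin and Marconi train an identifier on estimates of the state and the nonlinearity supplied by an extended high-gain observer. This is the architecture closest to ours. Their plant is a chain of integrators, so its channel has no zeros.

\subsubsection*{Contributions}
We strengthen~\cite[Theorem~1]{CB} in both hypothesis and conclusion. Throughout, the linear part and a Lipschitz bound $\ell$ are known, the basis is bounded, and the coefficients lie in a known compact convex set.

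Theorem~\ref{thm:safe} replaces the small-gain inequality by an exact condition $\ell<\ell_\star$, and L-ISS by a global exponential estimate that includes measurement noise. The ratio of $\ell_\star$ to the limit of constant-gain observers can be arbitrarily large.

Theorem~\ref{thm:learn} is the main result. Under a second condition on the system matrices, it removes the running coefficient error from the estimate. One case is
\begin{equation}\label{eq:l2}
\sum_{t=0}^T\|e_t\|^2\le c_\star\Big(\|e_0\|^2+\bar\psi^2\|p_0-p_\star\|_F^2+\sum_{t=0}^T\nu_t^2\Big)\qquad\text{for all }T.
\end{equation}
Here $e_t$ is the state error, $p_0-p_\star$ is the \emph{initial} coefficient error, $\bar\psi$ bounds the basis, and $\nu_t$ collects noise and approximation error. The constant $c_\star$ does not depend on the basis. No excitation, identifiability, matching or minimum-phase assumption is made. We know of no earlier estimate of this kind for regressors that depend on unmeasured states.

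Theorem~\ref{thm:nec} shows that both conditions are necessary for~\eqref{eq:l2}. Necessity always refers to guarantees valid for all bases and input matrices, as in~\cite[Theorem~1]{CB}; a particular plant may be easier. Under the same two conditions, Theorem~\ref{thm:rate} gives the minimax cumulative error for a completely unknown Lipschitz nonlinearity of $n_q\ne2$ variables.

The key step is to train on delayed estimates obtained by \emph{correcting the observer's own output}. The error in these training data is a small multiple of the observer error, plus noise. A fixed delay therefore closes the loop without leaving a bias.

Several tools are borrowed. The sufficiency proof of Theorem~\ref{thm:safe} follows the usual route from detectability to moving horizon estimation~\cite{ART,KM}. Delayed inversion of nonminimum-phase systems is due to~\cite{DCP,MZ}, among others. The coefficient update combines a dead zone~\cite{GS}, the energy argument for least mean squares~\cite{HSK,CLW}, and delayed gradients~\cite{LSZ}.

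\subsubsection*{Organization}
Section~\ref{sec:ps} introduces the model and the two conditions. Section~\ref{sec:nom} treats safety, and Section~\ref{sec:learn} treats learning. Necessity and minimax rates are proved in Section~\ref{sec:limits}. Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:conc} lists what remains open.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse, and $\mathbf e_1$ for the first unit vector. Let $r_+=\max\{r,0\}$. For a finite sequence $f$ and a level $\delta\ge0$, put
\[
[f]_\delta:=\Big(\sum_t(\|f_t\|-\delta)_+^2\Big)^{1/2}.
\]
This is nonincreasing in $\delta$. The inequalities of Minkowski and Young give two rules:
\begin{equation}\label{eq:rules}
\begin{aligned}
\|f_t\|\le\|f'_t\|+\|f''_t\|\ &\Longrightarrow\ [f]_{\delta'+\delta''}\le[f']_{\delta'}+[f'']_{\delta''},\\
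\|f_t\|\le\textstyle\sum_k\alpha_k\|f'_{t+k}\|,\quad \alpha_k\ge0,\quad \sum_k\alpha_k\le\theta\ &\Longrightarrow\ [f]_{\theta\delta}\le\theta[f']_\delta .
\end{aligned}
\end{equation}

\section{Problem Statement}\label{sec:ps}
\subsection{Preliminaries}
The plant is
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=Ax_t+Bu_t+G\phi(q_t)+w_t,\\
y_t&=Cx_t+v_t,\qquad q_t=C_qx_t,\\
\phi(q)&=p_\star^\top\psi(q)+\epsilon_\phi(q),
\end{align}
\end{subequations}
with $x_t\in\R^{n_x}$, $\phi:\R^{n_q}\to\R^m$ and $\psi:\R^{n_q}\to\R^{N_b}$. The signals $u,y$ are available. The coefficients $p_\star$, the approximation error $\epsilon_\phi$ and the disturbances $w,v$ are unknown.

\begin{assumption}\label{as:1}
The matrices $A,B,C,C_q,G$ are known, $G^\top G=I$, and $C_q$ has full row rank $n_q\ge1$.
\end{assumption}
The last two requirements amount to choosing orthonormal coordinates on the ranges of $G$ and $C_q$.

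\begin{assumption}\label{as:2}
A number $\ell>0$, an orthogonal projector $\Pi$ on $\R^m$, the basis $\psi$, a bound $\bar\psi>0$, and a compact convex set $\PP\subset\R^{N_b\times m}$ containing $p_\star$ are known. They satisfy:
(i) $\|\psi(q)\|\le\bar\psi$ for all $q$;
(ii) $p^\top\psi$ is $\ell$-Lipschitz for every $p\in\PP$;
(iii) $(I-\Pi)(p-p')^\top=0$ for all $p,p'\in\PP$.
\end{assumption}

The projector selects the unknown components of the nonlinearity. The choice $\Pi=I$ is always allowed. We call $(\psi,\bar\psi,\PP)$, together with an initial guess $p_0\in\PP$, a \emph{model class}. A constant is \emph{structural} if it depends only on $(A,G,C,C_q,\Pi,\ell)$. Both assumptions are in force from now on.

\begin{remark}
The setting of~\cite{CB} is $G=\Pi=I$, $w=v=0$, $\PP=\{\|p\|_F\le\bar p_\star\}$ and $\ell=\bar p_\star\mathfrak L_\psi$, where $\psi$ is $\mathfrak L_\psi$-Lipschitz on a compact set containing all $q_t$. Kirszbraun's theorem, followed by projection onto a ball, extends such a basis to $\R^{n_q}$ with the same bound and Lipschitz constant. An estimate outside $\PP$ can be projected onto $\PP$ without increasing its error.
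\end{remark}

An \emph{observer} computes $\hat x_t$ from $\hat x_0$ and $(u_s,y_s)_{s<t}$. A \emph{nominal observer} also receives coefficient estimates $(p_s)_{s<t}$ in $\PP$. We set
\begin{gather*}
e_t=\hat x_t-x_t,\qquad e^p_t=p_t-p_\star,\qquad a_t=(e^p_t)^\top\psi(q_t),\\
d_t=G\epsilon_\phi(q_t)+w_t,\qquad \nu_t=\|d_t\|+\|v_t\|,\qquad k_0=1+\|A\|+\ell\|C_q\|.
\end{gather*}

\subsection{Hidden motions}
Both conditions concern differences of trajectories that the output does not reveal.

\begin{definition}[Hidden motion]
A sequence $(\xi_t)$ on an interval $\mathbb I\subset\Z$ is a $\Pi$-\emph{hidden motion} if, whenever $t,t+1\in\mathbb I$, there is $\omega_t\in\R^m$ such that
\begin{equation}\label{eq:hidden}
\xi_{t+1}=A\xi_t+G\omega_t,\qquad C\xi_t=0,\qquad \|(I-\Pi)\omega_t\|\le\ell\|C_q\xi_t\|.
\end{equation}
A $0$-hidden motion is defined in the same way, with $\Pi$ replaced by $0$.
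\end{definition}

The two conditions are:
\begin{itemize}
\item[(H1)] every bounded $0$-hidden motion on $\Z_{\le0}$ vanishes;
\item[(H2)] every bounded $\Pi$-hidden motion on $\Z$ vanishes.
\end{itemize}
Let $\ell_\star\in[0,\infty]$ be the infimum of those $\ell$ for which (H1) fails. For $\Pi=I$, Lemma~\ref{lem:fir} shows that (H2) is the rank test
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{bmatrix}zI-A&-G\\ C&0\end{bmatrix}=n_x+m\qquad\text{for all }|z|=1.
\end{equation}

\section{Nominal ISS observer design}\label{sec:nom}
\subsection{Exact conditions for safety}
\begin{definition}[Safety]
A nominal observer is \emph{safe}, with constants $c>0$ and $\lambda\in(0,1)$, if
\begin{equation}\label{eq:safe}
\|e_t\|\le c\lambda^t\|e_0\|+c\sum_{s=0}^{t-1}\lambda^{t-1-s}\big(\|a_s\|+\nu_s\big)
\end{equation}
for all $t$, all $\hat x_0$, all trajectories of~\eqref{eq:sys} and all sequences $(p_s)$ in $\PP$. Its \emph{gain} is $\gamma=c/(1-\lambda)$.
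\end{definition}

Since $\|a_s\|\le\bar\psi\|e_s^p\|_F$, this is a global exponential form of the L-ISS property in~\cite{CB}.

We need two lemmas. The first makes (H1) and (H2) quantitative. Define the defect
\begin{multline*}
\rho_\Pi(\xi,\xi')=\|C\xi\|+\|(I-GG^\top)(\xi'-A\xi)\|\\
+\big(\|(I-\Pi)G^\top(\xi'-A\xi)\|-\ell\|C_q\xi\|\big)_+ .
\end{multline*}
It is continuous and positively homogeneous, and $\rho_\Pi(\xi_t,\xi_{t+1})=0$ exactly when~\eqref{eq:hidden} holds for some $\omega_t$.

\begin{lemma}\label{lem:window}
Assume (H1) and let $(\mathbb I,\rho)=(\Z_{\le0},\rho_0)$, or assume (H2) and let $(\mathbb I,\rho)=(\Z,\rho_\Pi)$. There are structural constants $N_0\ge1$ and $K>0$ such that, for every $j\ge1$, every sequence on $W_j=\mathbb I\cap[-jN_0,jN_0]$ satisfies
\begin{equation}\label{eq:window}
\|\xi_0\|\le2^{-j}\max_{s\in W_j}\|\xi_s\|+K\max_{s,s+1\in W_j}\rho(\xi_s,\xi_{s+1}).
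\end{equation}
\end{lemma}
\begin{proof}
We first prove the case $j=1$ with $K/2$ in place of $K$. Suppose that it fails for $N_0=K/2=n$, for every $n$. After scaling, the $n$-th counterexample has maximum norm $1$, has $\|\xi_0\|>1/2$, and has all defects below $1/n$. A diagonal subsequence converges pointwise to a bounded hidden motion on $\mathbb I$ with $\xi_0\ne0$. This contradicts the hypothesis.

For general $j$, let $\bar\rho$ be the largest defect on $W_j$, and let $m_i=\max_{W_i}\|\xi_s\|$. Applying the first case around each point of $W_i$ gives $m_i\le\frac12m_{i+1}+\frac K2\bar\rho$ for $0\le i<j$. Iterating proves~\eqref{eq:window}.
\end{proof}

We apply this to differences of candidate trajectories. Given $\ell$-Lipschitz maps $f_s$, the \emph{misfit} of a sequence $\chi$ on a window is
\begin{gather*}
\mis_\Pi(\chi)=\max_s\big(\|h_s(\chi)\|+\|C\chi_s-y_s\|\big),\\
h_s(\chi)=(I-G\Pi G^\top)\big(\chi_{s+1}-A\chi_s-Bu_s-Gf_s(C_q\chi_s)\big),
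\end{gather*}
where $s$ and $s+1$ lie in the window. Let $\xi=\chi-\chi'$ and $h=h_s(\chi)-h_s(\chi')$. Then
\begin{align*}
(I-GG^\top)h&=(I-GG^\top)(\xi_{s+1}-A\xi_s),\\
G^\top h&=(I-\Pi)G^\top(\xi_{s+1}-A\xi_s)-(I-\Pi)\big(f_s(C_q\chi_s)-f_s(C_q\chi'_s)\big).
\end{align*}
The last two terms of the defect are therefore each at most $\|h\|$, so
\begin{equation}\label{eq:misfit}
\rho_\Pi(\xi_s,\xi_{s+1})\le2\mis_\Pi(\chi)+2\mis_\Pi(\chi').
\end{equation}
The same holds with $\Pi$ replaced by $0$.

The second lemma realizes a prescribed increment by a smooth nonlinearity.

\begin{lemma}\label{lem:bump}
Let $q^\circ,\zeta\in\R^{n_q}$ and $\|\omega\|\le\ell\|\zeta\|$. There is a smooth $\ell$-Lipschitz map $f$ with $f(q^\circ+\zeta)-f(q^\circ)=\omega$ that takes values in the segment $[0,3\omega]$ and vanishes for $\|q-q^\circ\|>5\|\zeta\|$.
\end{lemma}
\begin{proof}
If $\zeta=0$, take $f=0$. Otherwise let $b:\R\to[0,1]$ be smooth, supported in $(1/2,3)$ and equal to $1$ on $[1,2]$. Take $f(q)=\omega\int_{r(q)}^\infty b$, where $r(q)=\|q-q^\circ-2\zeta\|/\|\zeta\|$.
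\end{proof}

\begin{theorem}\label{thm:safe}
Condition (H1) holds if and only if $\ell<\ell_\star$. Moreover:
\begin{enumerate}
\item[(a)] If $\ell<\ell_\star$, then for every $B$ and every model class there is a safe nominal observer with structural constants $c,\lambda$.
\item[(b)] If $\ell\ge\ell_\star$ and $B=I$, there is a smooth, bounded, $\ell$-Lipschitz $\phi$ on $\R^{n_q}$ for which no observer is L-ISS, even when $\phi$ is known and $\nu=0$. That is, no observer satisfies $\|e_t\|\le\beta(t,\|e_0\|)$ on all trajectories with $\|e_0\|\le\varrho$, for any $\beta\in\mathcal{KL}$ and $\varrho>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (H1) fails at $\ell$, it fails at all larger values. Suppose that it holds at $\ell$, and let $\xi$ be a bounded $0$-hidden motion on $\Z_{\le0}$ for some $\ell'>\ell$. Applying~\eqref{eq:window} to the shifts of $\xi$ gives
\[
\sup\|\xi_t\|\le\big(\tfrac12+K(\ell'-\ell)\|C_q\|\big)\sup\|\xi_t\|.
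\]
Hence (H1) persists for $\ell'$ close to $\ell$. This proves the first statement.

(a) Let $H=3N_0$ and $f_s=p_s^\top\psi$. For $1\le t<H$, put $\hat x_t=A\hat x_{t-1}+Bu_{t-1}+Gf_{t-1}(C_q\hat x_{t-1})$. For $t\ge H$, let $\chi=(\chi_{t-H},\dots,\chi_t)$ minimize
\begin{equation}\label{eq:mhe}
J(\chi)=\tfrac18\max_{t-H\le s<t}\|\chi_s-\hat x_s\|+2K\mis_0(\chi),
\end{equation}
and put $\hat x_t=\chi_t$. A minimizer exists because $J$ is continuous and coercive.

By~\eqref{eq:window} with $j=3$ and~\eqref{eq:misfit}, applied to $\chi-x$,
\[
\|e_t\|\le\tfrac18\|e_t\|+J(\chi)+J(x)\le\tfrac18\|e_t\|+2J(x).
\]
Since $h_s(x)=d_s-Ga_s$, it follows that
\[
\|e_t\|\le\tfrac27\max_{t-H\le s<t}\|e_s\|+\tfrac{32}7K\max_{t-H\le s<t}(\|a_s\|+\nu_s).
\]
Take $\lambda=2^{-1/H}$ and $c=\max\{22K,2k_0^H\}$, and write the right side of~\eqref{eq:safe} as $cU_t$. For $t<H$, the recursion $\|e_{s+1}\|\le k_0\|e_s\|+\|a_s\|+\nu_s$ gives $\|e_t\|\le cU_t$. For $t-H\le s<t$, both $U_s$ and $\|a_s\|+\nu_s$ are at most $2U_t$. By induction, $\|e_t\|\le(\frac47c+\frac{64}7K)U_t\le cU_t$ for all $t\ge H$.

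(b) Let $(\xi_t,\omega_t)$ be a $0$-hidden motion on $\Z_{\le0}$, shifted and scaled so that $\xi_0\ne0$ and $\|\xi_t\|\le1$. For all integers $T,k\ge1$ and $0\le t<T$, choose points $q^\circ_{T,k,t}$ at mutual distance greater than $10\|C_q\|+1$. Apply Lemma~\ref{lem:bump} at each of them, with $\zeta=C_q\xi_{t-T}/k$ and $\omega=\omega_{t-T}/k$. The supports are separated, so the sum $\phi$ of these maps is smooth, bounded and $\ell$-Lipschitz.

Fix $T$ and $k\ge1/\varrho$. As $B=I$, some input produces $x_t=C_q^\dagger q^\circ_{T,k,t}$ for $t<T$. Then $x'_t=x_t+\xi_{t-T}/k$, $0\le t\le T$, is a trajectory with the same input, and with the same output for $t<T$. Start the observer at $\hat x_0=x_0$. The assumed bound, applied to $x$, forces $\hat x_T=x_T$. Applied to $x'$, it gives $\|\xi_0\|/k\le\beta(T,1/k)$. This is false for large $T$.
\end{proof}

\subsection{Constant-gain observers}
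The program~\eqref{eq:mhe} has fixed size but is in general nonconvex. It can often be replaced by the observer used in~\cite{CB},
\begin{equation}\label{eq:luen}
\hat x_{t+1}=A\hat x_t+Bu_t+Gp_t^\top\psi(C_q\hat x_t)+L_0(C\hat x_t-y_t).
\end{equation}

\begin{proposition}\label{prop:luen}
Let $A_L=A+L_0C$. Suppose that, for some norm $|\cdot|$ and some $\theta\in(0,1)$,
\begin{equation}\label{eq:contr}
|A_Le+G\omega|\le\theta|e|\qquad\text{whenever }\|\omega\|\le\ell\|C_qe\|.
\end{equation}
Then $\ell<\ell_\star$, and~\eqref{eq:luen} is safe with constants independent of the model class. In particular, this holds under the hypothesis of~\cite[Theorem~1]{CB}, which is that some $P,Q\succ0$ satisfy
\begin{equation}\label{eq:CB}
A_L^\top PA_L-P+Q=0,\qquad 4\lambda_{\max}(P)\ell^2\|C_q\|^2+8\ell\|PA_L\|\|C_q\|\le\lambda_{\min}(Q).
\end{equation}
\end{proposition}
\begin{proof}
A $0$-hidden motion obeys $\xi_{t+1}=A_L\xi_t+G\omega_t$, so $|\xi_{t+1}|\le\theta|\xi_t|$. This gives (H1). The error of~\eqref{eq:luen} obeys
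\[
e_{t+1}=A_Le_t+G\omega_t+Ga_t-d_t-L_0v_t,\qquad \omega_t=p_t^\top\big(\psi(C_q\hat x_t)-\psi(q_t)\big),
\]
with $\|\omega_t\|\le\ell\|C_qe_t\|$. This gives~\eqref{eq:safe} with $\lambda=\theta$. Finally, let $|e|^2=e^\top Pe$. Expanding the square and using~\eqref{eq:CB} yields $|A_Le+G\omega|^2\le|e|^2-\frac34\lambda_{\min}(Q)\|e\|^2$.
\end{proof}

\begin{remark}\label{rem:half}
Since $Q\preceq P$, condition~\eqref{eq:CB} can hold only if $\ell\|C_q\|\le1/2$.
\end{remark}

\section{Learning via corrected state estimates}\label{sec:learn}
We now choose the coefficients $p_t$. Any safe nominal observer can be used.

\subsection{Data collection}
\begin{definition}[Smoother]
An \emph{$\eta$-smoother with lag $N\ge1$ and noise gain $\kappa$} computes $\tilde x_s$, for $s\ge N$, from $(\hat x_k)_{|k-s|\le N}$ and $(u_k,y_k)_{s-N\le k<s+N}$. For every trajectory and every sequence $\hat x$, the error $\tilde e_s=\tilde x_s-x_s$ must satisfy
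\begin{equation}\label{eq:smooth}
\|\tilde e_s\|\le\sum_{|k|\le N}\big(\alpha_k\|e_{s+k}\|+\alpha'_k\nu_{s+k}\big),
\end{equation}
with fixed nonnegative weights such that $\sum\alpha_k\le\eta$ and $\sum\alpha'_k\le\kappa$.
\end{definition}

\begin{lemma}\label{lem:smooth}
Under (H2), an $\eta$-smoother exists for every $\eta>0$. Its lag and noise gain depend only on $\eta$ and $(A,G,C,C_q,\Pi,\ell)$.
\end{lemma}
\begin{proof}
Take $N_0,K$ from the second case of Lemma~\ref{lem:window}. Choose $j$ with $(2jN_0+1)2^{1-j}\le\eta$, and put $N=jN_0$ and $f_k=p_0^\top\psi$. Let $\tilde x_s=\chi_s$, where $\chi$ minimizes
\[
J(\chi)=2^{-j}\max_{|k-s|\le N}\|\chi_k-\hat x_k\|+2K\mis_\Pi(\chi).
\]
By Assumption~\ref{as:2}(iii), $h_k(x)=(I-G\Pi G^\top)d_k$. Hence~\eqref{eq:window} and~\eqref{eq:misfit} give
\[
\|\tilde e_s\|\le J(\chi)+J(x)\le2J(x)\le2^{1-j}\max_{|k|\le N}\|e_{s+k}\|+4K\max_{|k|\le N}\nu_{s+k}.
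\]
Bound each maximum by the corresponding sum.
\end{proof}

For $\Pi=I$, a linear filter suffices. Let $z$ act on sequences as the forward shift, and define
\[
R(z)=\begin{bmatrix}(I-GG^\top)(zI-A)\\ C\end{bmatrix},\qquad
r_t=\begin{bmatrix}(I-GG^\top)(\hat x_{t+1}-A\hat x_t-Bu_t)\\ C\hat x_t-y_t\end{bmatrix}.
\]
Let $\sigma$ be the minimum of $\|R(z)\xi\|$ over $|z|=1$ and complex unit vectors $\xi$. Let $\bar\sigma=2+\|A\|+\|C\|$.

\begin{lemma}\label{lem:fir}
Let $\Pi=I$. Then (H2), the rank test~\eqref{eq:rank}, and $\sigma>0$ are equivalent. If they hold and
\begin{equation}\label{eq:lag}
(4N+2)\exp(-2N\sigma/\bar\sigma)\le\eta,
\end{equation}
there is an $\eta$-smoother with lag $N$ of the form $\tilde x=\hat x-\Lambda(z)r$. The filter $\Lambda$ has finite impulse response and depends only on $A,G,C,N$.
\end{lemma}
\begin{proof}
We have $R(z)\xi=0$ exactly when $C\xi=0$ and $(zI-A)\xi=G\omega$ for some $\omega$. Since $G$ is injective, \eqref{eq:rank} is equivalent to $\sigma>0$. If $\sigma=0$, choose such a $\xi$ with $|z|=1$ and $\re\xi\ne0$. Then $\re(z^t\xi)$ violates (H2).

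Suppose that $\sigma>0$. On the unit circle, $M(z)=R(1/z)^\top R(z)$ is Hermitian with spectrum in $[\sigma^2,\bar\sigma^2]$. With $\mathsf T_N$ the Chebyshev polynomial of degree $N$, put
\[
\pi_N(\vartheta)=\mathsf T_N\Big(\frac{\bar\sigma^2+\sigma^2-2\vartheta}{\bar\sigma^2-\sigma^2}\Big)\Big/\mathsf T_N\Big(\frac{\bar\sigma^2+\sigma^2}{\bar\sigma^2-\sigma^2}\Big).
\]
Then $\pi_N(0)=1$, and on $[\sigma^2,\bar\sigma^2]$,
\[
|\pi_N|\le2\Big(\frac{\bar\sigma-\sigma}{\bar\sigma+\sigma}\Big)^N\le2\exp(-2N\sigma/\bar\sigma).
\]
Write $1-\pi_N(\vartheta)=\vartheta\varpi(\vartheta)$, and set $\Lambda(z)=\varpi(M(z))R(1/z)^\top$. This filter contains only the powers $z^{-N},\dots,z^{N-1}$, and $I-\Lambda R=\pi_N(M)$.

By~\eqref{eq:sys}, $r=Re+n$ for a sequence $n$ with $\|n_t\|\le\nu_t$. Therefore $\tilde e=\pi_N(M)e-\Lambda n$. The Laurent polynomial $\pi_N(M)$ has $2N+1$ coefficients, each bounded by its maximum norm on the circle. This proves~\eqref{eq:smooth}, with $\kappa$ the sum of the norms of the coefficients of $\Lambda$.

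Finally, a bounded $I$-hidden motion on $\Z$ satisfies $R\xi=0$, so $\xi=\pi_N(M)\xi$. Taking $\eta<1$ shows that it vanishes.
\end{proof}

\subsection{Coefficient update}
Fix a safe nominal observer with gain $\gamma$. Fix an $\eta$-smoother with $\eta=1/(12\gamma k_0)$, and let $N$ and $\kappa$ be its lag and noise gain. For a design level $\delta\ge0$, put
\begin{equation}\label{eq:tuning}
\kappa_1=k_0\kappa+1,\qquad \Delta=2\kappa_1\delta,\qquad \mu=\frac1{N\bar\psi^2}.
\end{equation}
The training pairs are
\begin{equation}\label{eq:pair}
\tilde q_s=C_q\tilde x_s,\qquad \tilde\phi_s=G^\top(\tilde x_{s+1}-A\tilde x_s-Bu_s).
\end{equation}
For $t<2N$, set $g_t=0$ and $p_{t+1}=p_0$. For $t\ge2N$, the pair with index $s=t-N$ is available once $\hat x_{t+1}$ has been computed. We then set
\begin{equation}\label{eq:update}
g_t=\operatorname{dz}_\Delta\big(p_t^\top\psi(\tilde q_s)-\tilde\phi_s\big),\qquad
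p_{t+1}=\operatorname{proj}_\PP\big(p_t-\mu\,\psi(\tilde q_s)g_t^\top\big).
\end{equation}
Here $\operatorname{dz}_\Delta(r)=(1-\Delta/\|r\|)_+r$, with $\operatorname{dz}_\Delta(0)=0$, and the projection is in the Frobenius norm. The scheme is causal because $\hat x_{t+1}$ uses only $p_0,\dots,p_t$.

\subsection{Error analysis}
\begin{theorem}\label{thm:learn}
Let Assumptions~\ref{as:1} and~\ref{as:2}, (H1) and (H2) hold, and fix $\delta\ge0$. The observer driven by~\eqref{eq:update} satisfies~\eqref{eq:safe}. In addition, for every trajectory and every $T$,
\begin{multline}\label{eq:main}
\Big(\sum_{t=0}^T\big(\|e_t\|-5\gamma\kappa_1\delta\big)_+^2\Big)^{1/2}
\le2\gamma\|e_0\|+8\gamma\sqrt N\,\bar\psi\,\|p_0-p_\star\|_F\\
+14\gamma\kappa_1\Big(\sum_{t=0}^T(\nu_t-\delta)_+^2\Big)^{1/2}.
\end{multline}
The constants $\gamma,N,\kappa_1$ can be chosen structural.
\end{theorem}
\begin{proof}
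Theorem~\ref{thm:safe} and Lemma~\ref{lem:smooth} supply the observer and the smoother with structural constants. Estimate~\eqref{eq:safe} holds because $p_t\in\PP$.

Fix $T$, and let $S=\{N,\dots,T-1-N\}$, which may be empty. For $s\in S$, put
\[
b_s=\|\tilde e_{s+1}\|+(\|A\|+\ell\|C_q\|)\|\tilde e_s\|+\nu_s .
\]
We have $\tilde\phi_s-p_\star^\top\psi(q_s)=G^\top(\tilde e_{s+1}-A\tilde e_s+d_s)$. With Assumption~\ref{as:2}(ii), this gives
\begin{equation}\label{eq:data}
\big\|\big(p^\top\psi(\tilde q_s)-\tilde\phi_s\big)-(p-p_\star)^\top\psi(q_s)\big\|\le b_s\qquad\text{for all }p\in\PP.
\end{equation}
Let $\varepsilon=5\gamma\kappa_1\delta$, and define the finite numbers
\[
E=[e]_\varepsilon,\qquad V=[\nu]_\delta,\qquad Y=[b]_\Delta,\qquad X=\sqrt N\,\bar\psi\,\|e_0^p\|_F .
\]
The first two are taken over $0\le t\le T$, and $Y$ is taken over $S$.

\emph{Step 1: the updates.} Let $s\in S$ and $t=s+N$. The definition of the dead zone gives $g_t^\top(p_t^\top\psi(\tilde q_s)-\tilde\phi_s)=\|g_t\|(\|g_t\|+\Delta)$. By~\eqref{eq:data} with $p=p_\star$,
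\[
g_t^\top(e_t^p)^\top\psi(\tilde q_s)\ge\|g_t\|^2-\|g_t\|(b_s-\Delta)_+ .
\]
The projection is nonexpansive and $\mu\bar\psi^2\le1$. Hence
\[
\mu^{-1}\big(\|e^p_{t+1}\|_F^2-\|e^p_t\|_F^2\big)\le-\|g_t\|^2+2\|g_t\|(b_s-\Delta)_+\le(b_s-\Delta)_+^2 .
\]
Let $\Gamma^2=\sum_{t<T}\|g_t\|^2$. Summing the first inequality gives $\Gamma^2\le X^2+2\Gamma Y$. Summing the second bounds the coefficient error. Thus
\begin{equation}\label{eq:step1}
\Gamma\le X+2Y,\qquad \sqrt N\,\bar\psi\,\|e_t^p\|_F\le X+Y\quad(t\le T).
\end{equation}

\emph{Step 2: the model error along the true trajectory.} Again let $s\in S$ and $t=s+N$. Each update satisfies $\bar\psi\|p_{k+1}-p_k\|_F\le\|g_k\|/N$. Using~\eqref{eq:data} with $p=p_t$, we obtain
\[
\|a_s\|\le\bar\psi\|p_t-p_s\|_F+\|(e^p_t)^\top\psi(q_s)\|
\le\frac1N\sum_{k=s}^{t-1}\|g_k\|+\|g_t\|+\Delta+b_s .
\]
By~\eqref{eq:rules} and~\eqref{eq:step1}, the indices in $S$ contribute at most $2\Gamma+Y\le2X+5Y$ to $[a]_{2\Delta}$. For the other indices, use $\|a_s\|\le\bar\psi\|e_s^p\|_F$. Those with $s<N$ contribute at most $X$. Those with $T-N\le s<T$ contribute at most $X+Y$. Over $0\le s<T$ we therefore have
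\[
[a]_{2\Delta}\le4X+6Y .
\]

\emph{Step 3: closing the loop.} Since $\gamma(2\Delta+\delta)\le\varepsilon$, the safety estimate~\eqref{eq:safe} and the rules~\eqref{eq:rules} give
\begin{equation}\label{eq:loop1}
E\le\gamma\big(\|e_0\|+4X+6Y+V\big).
\end{equation}
In the other direction, \eqref{eq:smooth} bounds $b_s$ by two weighted sums. One involves $\|e_k\|$, with total weight at most $k_0\eta$. The other involves $\nu_k$, with total weight at most $\kappa_1$. For $s\in S$, only indices $0\le k\le T$ occur. Moreover $k_0\eta\varepsilon+\kappa_1\delta=\frac{17}{12}\kappa_1\delta\le\Delta$. By~\eqref{eq:rules},
\[
Y\le\frac{E}{12\gamma}+\kappa_1V .
\]
Substitution in~\eqref{eq:loop1} yields $E\le\frac12E+\gamma(\|e_0\|+4X+7\kappa_1V)$, which is~\eqref{eq:main}.
\end{proof}

\begin{remark}
With $\delta=0$, estimate~\eqref{eq:main} gives~\eqref{eq:l2}, so $e_t\to0$ whenever $\nu$ is square summable. With $\delta\ge\sup_t\nu_t$, the error exceeds $5\gamma\kappa_1\delta+r$ at only $O(r^{-2})$ instants. We do not assert that $p_t\to p_\star$, which is impossible for a redundant basis.
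\end{remark}

A bank of observers removes the need to know the noise level. We use Lepski's selection rule~\cite{Lep}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:learn}, there is one observer, with memory growing in time, whose error is bounded and satisfies
\[
\limsup_{t\to\infty}\|e_t\|\le36\gamma\kappa_1\limsup_{t\to\infty}\nu_t
\]
on every trajectory with bounded $\nu$.
\end{corollary}
\begin{proof}
For $j\in\Z$, let $\hat x^j$ be the observer with $\delta=2^{-j}$, let $e^j$ be its error, and put $\varrho_j=6\gamma\kappa_12^{-j}$. At time $t$, output $\hat x_t^j$ for the largest $j\in[-t,t]$ such that $\|\hat x_t^j-\hat x_t^i\|\le2\varrho_i$ for all $i\in[-t,j]$. By~\eqref{eq:safe}, the errors $e^i_t$ have a common bound.

Fix $k$ with $2^{-k}>\limsup\nu_t$. For large $t$, we have $\|e_t^i\|\le\varrho_i$ for all $i\le k$. Indeed, the common bound covers all but finitely many of these $i$, and~\eqref{eq:main} covers the rest. The index $k$ then passes the test, so $j\ge k$ and $\|e_t^j\|\le3\varrho_k$. Take the infimum over admissible $k$.
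\end{proof}

\section{Limits of learning-based observers}\label{sec:limits}
\subsection{Necessity of the conditions}
\begin{theorem}\label{thm:nec}
Fix $(A,G,C,C_q,\Pi,\ell)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Conditions (H1) and (H2) hold.
\item[(b)] There is $c_\star$ such that, for every $B$ and every model class, some observer satisfies~\eqref{eq:l2} for all $p_\star\in\PP$, all $\hat x_0$ and all trajectories.
\end{enumerate}
Suppose moreover that $\Pi=I$ and~\eqref{eq:rank} fails. Take $B=I$, $\psi(q)=(\cos\mathbf e_1^\top q,\ \sin\mathbf e_1^\top q)$ and $\PP=\{\|p\|_F\le\bar p_\star\}$, with any $\bar p_\star\in(0,\ell]$. Then no observer achieves $T^{-1}\sum_{t\le T}\|e_t\|^2\to0$ on all bounded trajectories with $\nu=0$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:learn} shows that (a) implies (b). Assume (b), and take $B=I$.

Suppose that (H1) fails. Use the construction of Theorem~\ref{thm:safe}(b) with $k=1$, $\psi=\phi$ and $\PP=\{I\}$. Applied to $x$, estimate~\eqref{eq:l2} forces $\hat x=x$. Applied to $x'$, it gives
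\[
\sum_{t=-T}^0\|\xi_t\|^2\le c_\star\|\xi_{-T}\|^2\qquad\text{for all }T.
\]
The right side is bounded, so the series converges. The right side then tends to zero, contradicting $\xi_0\ne0$.

Suppose that (H2) fails, and let $(\xi_t,\omega_t)$ be a nonzero bounded $\Pi$-hidden motion on $\Z$. Either $\sum\|\xi_t\|^2=\infty$ or $\xi_{\pm n}\to0$. In both cases, some $n$ satisfies
\begin{equation}\label{eq:period}
\sum_{t=-n}^{n-1}\|\xi_t\|^2>2c_\star\|\xi_{-n}-\xi_n\|^2 .
\end{equation}
Choose points $q_t^\circ$, $-n\le t<n$, far apart. Let $f$ be the sum of the maps of Lemma~\ref{lem:bump} at these points, with $\zeta=C_q\xi_t$ and $\omega=(I-\Pi)\omega_t$. Let $f_1$ be a smooth, compactly supported, $\ell$-Lipschitz map into the range of $\Pi$ that equals $\Pi\omega_t$ on the ball of radius $5\|C_q\xi_t\|+1$ about each $q_t^\circ$. Such a map exists when the points are far enough apart.

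At every point, at least one of $f,f_1$ has zero derivative. Hence $f+\theta f_1$ is $\ell$-Lipschitz for $\theta\in[0,1]$. We obtain a model class by taking
\[
\psi=(f,f_1),\qquad \PP=\big\{p:\ p^\top=[\,I-\Pi\ \ \theta\Pi\,],\ 0\le\theta\le1\big\}.
\]
Extend $(q_t^\circ,\xi_t)_{-n\le t<n}$ with period $2n$, and denote the extension of $\xi$ by $\bar\xi$. Choose the input that produces $x_t=C_q^\dagger q^\circ_t$ for $\theta=0$ and $\nu=0$. By construction,
\[
(f+f_1)(q_t^\circ+C_q\xi_t)-f(q_t^\circ)=\omega_t\qquad(-n\le t<n).
\]
So $x+\bar\xi$ is a trajectory for $\theta=1$ with the same input and output. Its only perturbation is $w_t=\xi_{-n}-\xi_n$, once per period.

The errors $e,e'$ on these two trajectories satisfy $\|\bar\xi_t\|^2\le2\|e_t\|^2+2\|e'_t\|^2$. Apply~\eqref{eq:l2} to both, divide by the number of periods, and let that number grow. The result contradicts~\eqref{eq:period}.

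For the last statement, take $z=\exp(i\theta)$ and $\xi,\omega$ with $(zI-A)\xi=G\omega$, $C\xi=0$, $\re\xi\ne0$ and $\|\omega\|\le\bar p_\star$. Let $p_\star^\top=[\re\omega\ \ {-\im\omega}]$, and choose the input that produces $x'_t=(\theta t\bmod2\pi)\,C_q^\dagger\mathbf e_1$. Along this trajectory the nonlinearity equals $\re(z^t\omega)$. Hence $x'_t-\re(z^t\xi)$ is a trajectory for $p_\star=0$ with the same data. Both trajectories are bounded, and their difference has positive mean square.
\end{proof}

\begin{remark}
For $G=\Pi=I$, the test~\eqref{eq:rank} requires $C$ to be injective. Thus, with a partially measured state and every component of the dynamics uncertain, no learning method can remove the coefficient error for all bases. Theorem~\ref{thm:safe} still applies in that case.
\end{remark}

\subsection{Completely unknown nonlinearities}
The constant in~\eqref{eq:l2} does not depend on $N_b$, so the basis may grow with the horizon. Let $\mathbb Q=[0,1]^{n_q}$, and let $\mathcal F$ be the set of $\ell$-Lipschitz maps $\mathbb Q\to\R^m$ bounded by a given $\bar\phi>0$. Define
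\[
\mathcal R_T=\inf\,\sup\,\sum_{t=0}^T\|e_t\|^2 .
\]
The infimum is over observers, which may depend on $T$. The supremum is over $\phi\in\mathcal F$, inputs and initial states, subject to $w=v=0$, $\|e_0\|\le1$ and $q_t\in\mathbb Q$ for $t\le T$. For the related regression problem with observed arguments and labels, see~\cite{DMM}.

\begin{theorem}\label{thm:rate}
Let $\ell<\ell_\star$ and let~\eqref{eq:rank} hold. For every $B$ and all $T\ge2$,
\[
\mathcal R_T=\begin{cases}O(1),&n_q=1,\\ O(\ln T),&n_q=2,\\ O(T^{1-2/n_q}),&n_q\ge3.\end{cases}
\]
For $B=I$ and $n_q\ne2$, lower bounds of the same order hold, even if $C=I$.
\end{theorem}
\begin{proof}
Write $n=n_q$ and $D=\lceil T^{1/n}\rceil$. Take the basis
\[
\psi(q)=\Big(\frac{\cos(\pi k^\top q)}{\sqrt{1+\|k\|^2}},\ \frac{\sin(\pi k^\top q)}{\sqrt{1+\|k\|^2}}\Big)_{k\in\Z^n,\ \|k\|_\infty\le D}.
\]
Then $\bar\psi^2=\sum_k(1+\|k\|^2)^{-1}$ is $O(1)$, $O(\ln D)$ or $O(D^{n-2})$ in the three cases. Let $\PP$ consist of all $p$ such that $\|p\|_F^2\le\bar\phi^2+n\ell^2$ and $p^\top\psi$ is $\ell$-Lipschitz. This set is compact and convex, and it contains $p_0=0$.

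Extend $\phi\in\mathcal F$ by reflections to an $\ell$-Lipschitz map with period $2$ in each variable. The product Jackson kernel is a nonnegative trigonometric polynomial of degree at most $D$ in each variable, with unit mass and first absolute moment $O(1/D)$~\cite[Chapter~7]{DL}. Convolution with it gives a map $\phi_D(q)=\sum_kc_k\exp(i\pi k^\top q)$ that is $\ell$-Lipschitz, bounded by $\bar\phi$, and uniformly within $O(1/D)$ of $\phi$.

Parseval's identity for $\phi_D$ and its partial derivatives gives $\sum_k(1+\|k\|^2)\|c_k\|^2\le\bar\phi^2+n\ell^2$. Hence $\phi_D=p_\star^\top\psi$ for some $p_\star\in\PP$, and $\nu_t=O(1/D)$. Theorem~\ref{thm:learn}, with $\Pi=I$ and $\delta=0$, now yields $\mathcal R_T=O(1+\bar\psi^2+T/D^2)$. This proves the upper bounds.

For $n=1$, the term $t=0$ gives $\mathcal R_T\ge1$. For $n\ge3$, we use a grid with random signs. Let $J=\lfloor(T/2)^{1/n}\rfloor$ and $h=1/(4J)$. Enumerate the grid $h\{0,\dots,J-1\}^n$ as $q^j$, $0\le j<J^n$, and repeat this list cyclically. For independent uniform signs $\varsigma_j$, put
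\[
\phi(q)=c_0\sum_{j<J^n}\varsigma_j\big(h/2-\|q-q^j\|\big)_+\mathbf e_1,\qquad c_0=\min\{\ell,\bar\phi,1/\|C_q\|\}.
\]
This map lies in $\mathcal F$. It vanishes within distance $1/8$ of $q^\circ=(3/4,\dots,3/4)$.

Start at $\hat x_0=x_0=C_q^\dagger q^0$, and apply
\[
u_{2j}=C_q^\dagger q^\circ-Ax_{2j},\qquad u_{2j+1}=C_q^\dagger q^{j+1}-Ax_{2j+1}.
\]
Since $\|C_qG\phi\|\le1/8$, induction gives $x_{2j}=C_q^\dagger q^j$ and $x_{2j+1}=C_q^\dagger q^\circ+G\phi(q^j)$, with all $q_t\in\mathbb Q$. For $j<J^n$, the data up to time $2j$ are independent of $\varsigma_j$. The expectation of $\|e_{2j+1}\|^2$ is therefore at least $(c_0h/2)^2$. Summing gives $\mathcal R_T\ge c_0^2J^{n-2}/64$.
\end{proof}

\section{Examples}\label{sec:ex}
In all three examples, $n_x=2$, $C=[1\ \ 0]$ and $C_q=I$.

\emph{The van der Pol benchmark of~\cite{CB}.} The first row of $A$ is $[1\ \ \tau]$ with $\tau>0$, and $G=[0\ \ 1]^\top$. Along a hidden motion, $C\xi_t=C\xi_{t+1}=0$ forces $\xi_t=0$. Hence $\ell_\star=\infty$, and (H2) holds with $\Pi=I$. Theorem~\ref{thm:learn} applies to every bounded Lipschitz basis and every coefficient bound, whereas~\eqref{eq:CB} requires $\ell\le1/2$ by Remark~\ref{rem:half}.

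\emph{An unbounded gap for $G=I$.} Let $A=\left[\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\right]$ with $a>0$. Except at a right endpoint, a hidden motion has the form $\xi_t=(0,s_t)$ with $\omega_t=(-as_t,s_{t+1})$. The constraint in (H1) reads $a^2s_t^2+s_{t+1}^2\le\ell^2s_t^2$. Therefore
\[
\ell_\star=\sqrt{1+a^2}.
\]
Now let the model class contain two nonlinearities that equal $\pm\ell\operatorname{diag}(0,1)q$ near the origin. The linearized error matrices of~\eqref{eq:luen} have traces differing by $2\ell$. They cannot both be Schur when $\ell\ge2$. So no constant gain is safe for $\ell\ge2$, however large $a$ is.

If only the second component of $\phi$ is unknown, then $\Pi=\operatorname{diag}(0,1)$. The constraint in (H2) reads $a|s_t|\le\ell|s_t|$. In this case~\eqref{eq:l2} is achievable for all model classes exactly when $\ell<a$.

\emph{A nonminimum-phase channel.} Let $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $\Pi=1$ and $G=[1\ \ {-z_0}]^\top/\sqrt{1+z_0^2}$, with $1<z_0\le2$. The channel has an unstable zero at $z_0$. Except at a right endpoint, hidden motions satisfy
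\[
\xi_t=(0,s_t),\qquad s_{t+1}=z_0s_t,\qquad \omega_t=-\sqrt{1+z_0^2}\,s_t .
\]
Hence $\ell_\star=\sqrt{1+z_0^2}$, and (H2) holds. Theorem~\ref{thm:learn} applies for every $\ell<\ell_\star$.

This family also shows that the factor $N$ in the squared form of~\eqref{eq:main} has the right order, up to a logarithm. On the circle, the singular values of $R(z)$ have product $|z-z_0|/\sqrt{1+z_0^2}$, and the larger lies in $[1,3]$. So $\sigma$ is of order $z_0-1$. For $\ell=1/5$, condition~\eqref{eq:contr} holds with $L_0=0$, the norm $|(r,s)|=|r|+2|s|$, and $\theta=\frac12+\frac1{\sqrt5}$. Thus $\gamma$ is independent of $z_0$, and~\eqref{eq:lag} allows $N=O(\sigma^{-1}\ln\sigma^{-1})$ as $z_0\downarrow1$.

Conversely, take $B=I$, $\PP=[-\frac15,\frac15]$ and $p_0=0$. Let $\psi(q)$ be the first coordinate of $q$ clipped to $[-1,1]$. Suppose that some observer achieves $\sum\|e_t\|^2\le c_1\|e_0\|^2+c_2p_\star^2$ when $\nu=0$. Steer the plant with $p_\star=\frac15$ along $x'_t=(z_0^{t-T},0)$, $0\le t\le T$. Let $\xi$ be the hidden motion with $\omega_t=z_0^{t-T}/5$. Then $x=x'-\xi$ is a trajectory for $p_\star=0$ with the same data. Starting at $\hat x_0=x_0$ forces $\hat x=x$, so $\sum_{t\le T}\|\xi_t\|^2\le c_1\|\xi_0\|^2+c_2/25$. Letting $T\to\infty$ gives
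\[
c_2\ge\frac1{(1+z_0^2)(1-z_0^{-2})},
\]
which is of order $\sigma^{-1}$.

\section{Conclusions}\label{sec:conc}
For guarantees that are uniform over model classes and input matrices, safety is possible exactly under (H1). The coefficient error can be reduced to the finite cumulative cost~\eqref{eq:l2} exactly when (H2) holds as well. When $\Pi=I$, $\PP$ is a ball and a constant gain satisfies~\eqref{eq:contr}, the learning observer is explicit. Each step then needs two evaluations of the basis, a linear filter and one projected rank-one update.

Three questions remain. The general constructions require global solutions of fixed-size nonconvex programs, and we give no efficient method for these or for computing $\ell_\star$. The lower bounds use $B=I$, so restricted inputs may allow weaker conditions. For $n_q=2$, we prove no lower bound matching Theorem~\ref{thm:rate}.

\appendix
\section*{Appendix: Implementation}
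\begin{algorithm}[!ht]
\caption{Learning-based observer with corrected training data}
\small
\begin{algorithmic}[1]
\Require System matrices and a model class satisfying (H1) and (H2)
\Require Initial estimate $\hat x_0$ and level $\delta\ge0$ \Comment{$\delta=0$ gives~\eqref{eq:l2}}
\Statex \textbf{Offline design}
\State Choose a safe nominal observer with gain $\gamma$ \Comment{\eqref{eq:mhe} or~\eqref{eq:luen}}
\State Build an $\eta$-smoother with $\eta=1/(12\gamma k_0)$ \Comment{Lemma~\ref{lem:smooth} or~\ref{lem:fir}}
\State Compute $\Delta$ and $\mu$ from~\eqref{eq:tuning}
\Statex \textbf{Online estimation and learning}
\For{$t=0,1,2,\dots$}
\State Read $u_t,y_t$ and compute $\hat x_{t+1}$ with the nominal observer
\If{$t<2N$}
\State $p_{t+1}\gets p_0$
\Else
\State $s\gets t-N$; compute $\tilde x_s$, $\tilde x_{s+1}$ and the pair~\eqref{eq:pair}
\State Compute $p_{t+1}$ from~\eqref{eq:update}
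\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}
\end{document}
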